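# A short proof of the two-parameter FCLT behind two-sample tests for persistence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs and Rademacher base a test for relevant differences in persistence diagrams on a two-parameter functional central limit theorem for U-statistics of $L^p$-$m$-approximable data. We give a short proof of this theorem. The degenerate part is bounded uniformly by one coupling and two applications of Doob's inequality, without four-index covariance estimates or a tightness criterion. The proof needs only summable coupling coefficients and works for every $p\ge1$. We also derive the limit theorems for both of their tests.

**MSC2020.** Primary 60F17; secondary 62R40, 62G10.

**Keywords.** Doob's inequality, functional central limit theorems, $L^p$-$m$-approximability, persistence diagrams, self-normalization, U-statistics.

---

We revisit the limit theory of Krebs and Rademacher [16], who test whether the dispersions of two time series of persistence diagrams differ by more than a given tolerance. If $D$ is the difference of the two dispersions, the hypotheses are
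$$H_0: D^2\le\Delta\quad\text{vs.}\quad H_1: D^2>\Delta .$$
Their central result, [16, Theorem 2.3], is a functional central limit theorem (FCLT) for the process
$$U_n(h)(s,t)=\frac1{n(n-1)}\sum_{i\le \lfloor ns\rfloor}\ \sum_{j\le \lfloor nt\rfloor,\ j\ne i}h(X_i,X_j),\qquad 0\le s,t\le1 .$$
The difficulty is to show that the degenerate term of the Hoeffding decomposition [13] is uniformly negligible. In [16] this is done by bounding covariances with four time indices, case by case according to the order of the indices and the sizes of their gaps. These bounds are then used in the tightness criterion of Bickel and Wichura [3]. Covariance estimates of this kind go back to Yoshihara [19]; see also Dehling and Wendler [8].

We bound the supremum directly. First we delete the terms with $|i-j|<b$ and replace the data by their coupled version at lag $b$. Once $i$ and $j$ are restricted to residue classes modulo $b$, the remaining sum is a martingale in its upper endpoint and a reverse martingale in its lower endpoint. Doob's inequality then bounds the degenerate term by a multiple of $b/n+\delta(b)$, where $\delta(b)$ is the coupling error. Taking $b$ to be a small multiple of $\sqrt n$ finishes the proof.

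This argument weakens the condition $\sum_b b\,\delta(b)<\infty$ of [16] to $\sum_b\delta(b)<\infty$. We also cover the exponent $p=1$. That is the case applied to persistence diagrams in [16], although the FCLT is stated there for $p\ge2$.

The closest earlier work is by Giraudo. He splits U-statistics of Bernoulli shifts into residue classes in [10]. In [11, Proposition 2.1] he combines such a splitting with a coupling to obtain a one-parameter maximal inequality of the same shape as ours for absolutely regular data; see [12] for higher orders. That inequality does not apply here, since we need two parameters and Bernoulli shifts need not be mixing (Andrews [1]). Its proof passes to four families of U-statistics of independent blocks and leaves five remainder terms. Our simplification is that no passage to independent data is needed once the band around the diagonal has been deleted.

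Iterating Doob's inequality is an idea of Cairoli [4], and the two martingale properties are classical for independent data. Hsing and Wu [15] prove a non-functional CLT under summable $L^2$ approximation errors. Invariance principles for multiparameter U-processes are also studied by van Delft [18]. The self-normalization is of the type introduced by Dette, Kokot and Volgushev [9].

We use the following conventions. The $L^p$-norm of a random variable is $\|\cdot\|_p$, the supremum norm of a function is $|\cdot|_\infty$, and $B$ is a standard Brownian motion. The Skorokhod spaces over $[0,1]$ and $[0,1]^2$ are $D_1$ and $D_2$. All our limit processes are continuous, and Skorokhod convergence to a continuous function is the same as uniform convergence. We may therefore discard uniformly small errors and apply the continuous mapping theorem to measurable maps that are continuous for $|\cdot|_\infty$.

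A *Bernoulli shift* is a process $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with $f$ measurable and $(\varepsilon_t)_{t\in\mathbb Z}$ i.i.d. As in Hörmann and Kokoszka [14], its coupled version at lag $b\ge1$ is
$$X_t^{(b)}=f\big(\varepsilon_t,\dots,\varepsilon_{t-b+1},\varepsilon^{(t)}_{t-b},\varepsilon^{(t)}_{t-b-1},\dots\big),$$
where the sequences $\varepsilon$ and $\varepsilon^{(t)}$, $t\in\mathbb Z$, are independent and identically distributed. Two facts follow from the definition.

- **(C1)** $X_t^{(b)}$ has the law of $X_0$, and the law of $(X_t,X_t^{(b)})$ does not depend on $t$.
- **(C2)** $(X_u^{(b)})_{u\le t}$ is independent of $(X_u^{(b)})_{u\ge t+b}$, because the two families use disjoint sets of innovations.

Section 1 states the results on the tests. Section 2 treats the FCLT, and Section 3 supplies the remaining proofs. The whole proof of the FCLT is in Section 2 and Subsection 3.3, which can be read on their own.

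## 1. Two tests for persistence diagrams

A point cloud is a finite nonempty subset of a Borel set $\mathfrak D\subseteq\mathbb R^d$, and $d_H$ is the Hausdorff distance. Let $\mathrm{PD}(P)$ be the Čech persistence diagram of a cloud $P$ in a fixed feature dimension, with the class of infinite lifetime removed. It has $\#\mathrm{PD}(P)$ points off the diagonal. For $r\in[1,\infty]$, the Wasserstein distance $W_r(U,V)$ is the infimum of the $\ell^r$-norm of $(\|u-\gamma(u)\|_{\ell^\infty})_{u}$ over all bijections $\gamma$ between the diagrams $U$ and $V$, each augmented by the diagonal.

Let $(\mathcal X_t)$ and $(\mathcal Y_t)$ be independent Bernoulli shifts of point clouds. We observe $\mathcal X_1,\dots,\mathcal X_m$ and $\mathcal Y_1,\dots,\mathcal Y_n$, where $m,n\to\infty$ and $m/(m+n)\to\tau\in(0,1)$.

The two tests have a common form. The index set is either $T=[0,1]$ with weight $w(s)=s$, or $T=[0,1]^2$ with weight $w(s,t)=st$. Its upper corner is denoted by $\mathbf 1$. Given an estimator $\widehat D_{m,n}(u)$ of $w(u)D$ and a probability measure $\nu$ on $T$, put
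$$\widehat D_{m,n}=\widehat D_{m,n}(\mathbf 1),\qquad \widehat V_{m,n}=\Big\{\int_T\big(\widehat D_{m,n}(u)^2-w(u)^2\widehat D_{m,n}^2\big)^2\,\nu(\mathrm du)\Big\}^{1/2}.$$
With the long-run variances $\Gamma_{\mathcal X},\Gamma_{\mathcal Y}$ specified below, let
$$\xi=2D\Big(\frac{\Gamma_{\mathcal X}}{\tau}+\frac{\Gamma_{\mathcal Y}}{1-\tau}\Big)^{1/2}.$$

### 1.1. The test based on Fréchet variances

Let $\mu_{\mathcal X}$ be a Fréchet mean of $\mathrm{PD}(\mathcal X_0)$ and let $\widehat\mu_{\mathcal X}$ be an estimator of it. Put
$$R_t=W_r(\mathrm{PD}(\mathcal X_t),\mu_{\mathcal X}),\qquad \widehat R_t=W_r(\mathrm{PD}(\mathcal X_t),\widehat\mu_{\mathcal X}).$$
The Fréchet variance is $v_{\mathcal X}=\mathbb E[R_0^2]$. Define
$$\widehat v_{\mathcal X}(s)=\frac{s}{\lfloor ms\rfloor}\sum_{i\le\lfloor ms\rfloor}\widehat R_i^2,\qquad \Gamma_{\mathcal X}=\sum_{k\in\mathbb Z}\operatorname{Cov}(R_0^2,R_k^2),$$
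with $\widehat v_{\mathcal X}(s)=0$ for $s<1/m$. Make the same definitions for $\mathcal Y$. Set $D=v_{\mathcal X}-v_{\mathcal Y}$ and $\widehat D_{m,n}(s)=\widehat v_{\mathcal X}(s)-\widehat v_{\mathcal Y}(s)$.

**Assumption 1.1.** We have $r>4$, and the following conditions hold together with their analogues for $\mathcal Y$.

1. $\mathbb E[R_0^4]<\infty$.
2. $\sum_{b\ge1}\|d_H(\mathcal X_0,\mathcal X_0^{(b)})\|_r<\infty$.
3. $\mathbb E[\#\mathrm{PD}(\mathcal X_0)^{4/(r-4)}]<\infty$.
4. $W_r(\widehat\mu_{\mathcal X},\mu_{\mathcal X})=o_{\mathbb P}(1)$ and $\max_{\sqrt m\le k\le m}k^{-1/2}\big|\sum_{i\le k}(\widehat R_i^2-R_i^2)\big|=o_{\mathbb P}(1)$.

**Theorem 1.2.** *Under Assumption 1.1,*
$$\sqrt{m+n}\,\big(\widehat D_{m,n}^2-D^2,\ \widehat V_{m,n}\big)\Rightarrow\Big(\xi B(1),\ |\xi|\Big\{\int s^2\big(B(s)-sB(1)\big)^2\,\mathrm d\nu\Big\}^{1/2}\Big).$$

This is [16, Theorem 1.2] with two misprints corrected. The second coordinate carries $|\xi|$, and $\xi$ is defined through the population means.

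### 1.2. The test based on inco-variances

Let $h(P,Q)=\frac12W_r^2(\mathrm{PD}(P),\mathrm{PD}(Q))$ and $h_{\mathcal X}(P)=\mathbb E[h(P,\mathcal X_0)]$. The independent copy variance, or inco-variance, is $\sigma^2_{\mathcal X}=\mathbb E[h_{\mathcal X}(\mathcal X_0)]$. Let $\widehat\sigma^2_{\mathcal X}(s,t)$ be the process $U_m(h)(s,t)$ of the first sample, and put
$$\Gamma_{\mathcal X}=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(h_{\mathcal X}(\mathcal X_0),h_{\mathcal X}(\mathcal X_k)\big).$$
Make the same definitions for $\mathcal Y$. Set $D=\sigma^2_{\mathcal X}-\sigma^2_{\mathcal Y}$ and $\widehat D_{m,n}(s,t)=\widehat\sigma^2_{\mathcal X}(s,t)-\widehat\sigma^2_{\mathcal Y}(s,t)$.

**Theorem 1.3.** *Let $\mathfrak D$ be bounded, and suppose that one of the following holds.*

- *(a) The clouds have at most $C_0$ points almost surely, for a constant $C_0$, and $\varrho=1$.*
- *(b) $r>d$ and $0<\varrho<1-d/r$.*

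*If $\sum_{b\ge1}\mathbb E[d_H(\mathcal X_0,\mathcal X_0^{(b)})^\varrho]<\infty$, and likewise for $\mathcal Y$, then*
$$\sqrt{m+n}\,\big(\widehat D_{m,n}^2-D^2,\ \widehat V_{m,n}\big)\Rightarrow\Big(2\xi B(1),\ |\xi|\Big\{\int\big[st\big(tB(s)+sB(t)-2stB(1)\big)\big]^2\,\mathrm d\nu\Big\}^{1/2}\Big).$$

This contains [16, Theorem 1.4]. There the series carry an extra factor $b$, and case (a) has the more restrictive exponent $1-1/r$. Boundedness of $\mathfrak D$ is implicit in that theorem, whose proof uses $\operatorname{diam}\mathfrak D<\infty$ in both cases. Without it, $\sigma^2_{\mathcal X}$ can be infinite even for i.i.d. clouds of two points.

The consistency statements [16, Theorems 1.3 and 1.5] follow. We make their non-degeneracy conditions explicit.

**Corollary 1.4.** *In the setting of either theorem, let $(A,V)$ be the limit vector with $\xi$ replaced by $1$. Assume $V>0$ almost surely, and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $A/V$, where $0<\alpha<1$. Then*
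$$\mathbb P\big(\widehat D_{m,n}^2-\Delta>q_{1-\alpha}\widehat V_{m,n}\big)\to\begin{cases}1,&D^2>\Delta,\\ \alpha,&D^2=\Delta\text{ and }\xi\neq0,\\ 0,&D^2<\Delta.\end{cases}$$

*Proof.* In probability, $\widehat D_{m,n}^2\to D^2$ and $\widehat V_{m,n}\to0$. This settles the cases $D^2\ne\Delta$. The variable $V$ is a function of the bridge $(B(s)-sB(1))_s$, so it is independent of the centred normal variable $A$. Hence $A/V$ has no atoms, and $(\xi A,|\xi|V)$ has the law of $|\xi|(A,V)$. The remaining case follows from the joint convergence. ∎

## 2. Mathematical background: the FCLT for U-statistics

Let $(X_t)$ be a Bernoulli shift in a metric space $(M,d_M)$, and let $h\colon M\times M\to\mathbb R$ be symmetric and measurable. As in [16], distances between random elements are understood to be measurable, which is automatic if $M$ is separable. With $X'$ an independent copy of $X_0$, define
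$$\theta=\mathbb E[h(X_0,X')],\qquad h_1(x)=\mathbb E[h(x,X')]-\theta,\qquad h_2(x,y)=h(x,y)-\theta-h_1(x)-h_1(y).$$

**Assumption 2.1.** Let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, and let $\varrho\in(0,1]$.

- **(A1)** There are $L>0$ and $x_0\in M$ such that $\mathbb E[d_M(X_0,x_0)^{2\varrho}]<\infty$ and
$$|h(x,y)-h(x',y)|\le L\,d_M(x,x')^\varrho\qquad\text{for all }x,x',y\in M.$$
- **(A2)** We have $\|h_1(X_0)\|_q<\infty$ and $\sum_{b\ge1}\delta_p(b)<\infty$, where $\delta_p(b)=\|d_M(X_0,X_0^{(b)})^\varrho\|_p$.

**Remark 2.2.** Condition (A1) and symmetry give
$$|h(x,y)|\le|h(x_0,x_0)|+L\,d_M(x,x_0)^\varrho+L\,d_M(y,x_0)^\varrho .$$
So $\theta,h_1,h_2$ are well defined, $h_1(X_0)$ is centred and square integrable, and
$$K:=\sup\|h_2(U,V)\|_2<\infty,$$
where the supremum is over all pairs whose two marginals have the law of $X_0$. The function $h_1$ is $\varrho$-Hölder with constant $L$. The kernel $h_2$ is symmetric, is $\varrho$-Hölder with constant $2L$ in each argument, and satisfies
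$$\mathbb E[h_2(x,X_0)]=0\qquad\text{for all }x\in M.\tag{2.1}$$

The hypotheses of [16, Theorem 2.3] imply Assumption 2.1. They include the Hölder condition, $\mathbb E[d_M(X_0,x_0)^2]<\infty$ and $\sum_b b\,\delta_p(b)<\infty$. They also require $p\ge2$, so $q\le2$ and $\|h_1(X_0)\|_q$ is finite.

**Theorem 2.3 (FCLT for $U_n(h)$).** *Under Assumption 2.1, the series $\Gamma=\sum_{k\in\mathbb Z}\operatorname{Cov}(h_1(X_0),h_1(X_k))$ converges absolutely, and in $D_2$*
$$\Big(\sqrt n\,\big(U_n(h)(s,t)-st\theta\big)\Big)_{s,t}\Rightarrow\Big(\sqrt\Gamma\,\big(tB(s)+sB(t)\big)\Big)_{s,t}.$$

*Proof.* We use Theorems 2.4 and 2.5 below.

*Step 1: the linear part.* Put $S_k=\sum_{i\le k}h_1(X_i)$ and $B_n(s)=n^{-1/2}S_{\lfloor ns\rfloor}$. Since $\|h_1(X_0)-h_1(X_0^{(b)})\|_p\le L\delta_p(b)$, Theorem 2.4 gives the absolute convergence of $\Gamma$ and $B_n\Rightarrow\sqrt\Gamma B$.

For $k=\lfloor ns\rfloor$ and $l=\lfloor nt\rfloor$, the Hoeffding decomposition reads
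$$U_n(h)(s,t)=\frac{(kl-k\wedge l)\theta+lS_k+kS_l-2S_{k\wedge l}}{n(n-1)}+U_n(h_2)(s,t).$$
We have $|kl-k\wedge l-n(n-1)st|\le3n$, $|k-(n-1)s|\le1$ and $|l-(n-1)t|\le1$. Therefore
$$\sqrt n\,\big(U_n(h)(s,t)-st\theta\big)=tB_n(s)+sB_n(t)+\sqrt n\,U_n(h_2)(s,t)+e_n(s,t),$$
where $|e_n|_\infty\le(3\sqrt n\,|\theta|+4|B_n|_\infty)/(n-1)=o_{\mathbb P}(1)$. By the continuous mapping theorem, $tB_n(s)+sB_n(t)$ converges to the asserted limit.

*Step 2: the degenerate part.* Fix $\eta>0$ and let $N=\lceil\eta\sqrt n\rceil$. Choose $b\in\{N+1,\dots,2N\}$ with $\delta_1(b)$ minimal. Then
$$\sqrt n\,\delta_1(b)\le\eta^{-1}N\delta_1(b)\le\eta^{-1}\sum_{j>N}\delta_p(j)\to0 .$$
Theorem 2.5 gives $\limsup_n\sqrt n\,\mathbb E|U_n(h_2)|_\infty\le30K\eta$. As $\eta$ is arbitrary, $\sqrt n\,|U_n(h_2)|_\infty\to0$ in $L^1$. ∎

Both ingredients are proved in Subsection 3.3. The first is a known invariance principle for ordinary partial sums.

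**Theorem 2.4 (Donsker's theorem for Bernoulli shifts).** *Let $(Z_t)$ be a centred real Bernoulli shift with $Z_0\in L^2\cap L^q$ and $\sum_b\|Z_0-Z_0^{(b)}\|_p<\infty$, where $1/p+1/q=1$. Then $\Gamma=\sum_{k\in\mathbb Z}\operatorname{Cov}(Z_0,Z_k)$ converges absolutely, and $n^{-1/2}\sum_{i\le\lfloor n\cdot\rfloor}Z_i\Rightarrow\sqrt\Gamma B$ in $D_1$.*

The second takes the place of the moment bounds [16, Theorem 2.5 and Corollary 2.6] and of the tightness argument. We neither use nor reprove those bounds.

**Theorem 2.5 (Maximal inequality for $U_n(h_2)$).** *Under (A1), for all integers $n\ge2$ and $1\le b\le n$,*
$$\mathbb E\,|U_n(h_2)|_\infty\le\frac{15Kb}{n-1}+6L\,\delta_1(b).$$

## 3. Mathematical details

### 3.1. Fréchet variances

*Proof of Theorem 1.2.* By Lemma 3.1 with $G=B$, it suffices to show that $\sqrt m\,(\widehat v_{\mathcal X}(s)-sv_{\mathcal X})_s\Rightarrow\sqrt{\Gamma_{\mathcal X}}B$. The argument for $\mathcal Y$ is identical.

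*Step 1: the true mean.* The triangle inequality, (3.3) and Hölder's inequality give
$$\|R_0-R_0^{(b)}\|_4\le2\,\big\|\#\mathrm{PD}(\mathcal X_0)^{1/r}\big\|_{4r/(r-4)}\,\big\|d_H(\mathcal X_0,\mathcal X_0^{(b)})\big\|_r .$$
Moreover, $\|R_0^2-(R_0^{(b)})^2\|_2\le2\|R_0\|_4\|R_0-R_0^{(b)}\|_4$. By conditions 1–3 this is summable in $b$. So Theorem 2.4 applies to $Z_t=R_t^2-v_{\mathcal X}$ with $p=q=2$.

*Step 2: the estimated mean.* Put $e=W_r(\widehat\mu_{\mathcal X},\mu_{\mathcal X})=o_{\mathbb P}(1)$, so that $|\widehat R_i-R_i|\le e$. Then
$$\max_{k\le m}\Big|\sum_{i\le k}(\widehat R_i^2-R_i^2)\Big|=o_{\mathbb P}(\sqrt m).$$
Indeed, condition 4 covers $k\ge\sqrt m$. For smaller $k$ the sum is bounded in absolute value by $e\sum_{i\le\sqrt m}(2R_i+e)=o_{\mathbb P}(\sqrt m)$.

Next, since $|s-\lfloor ms\rfloor/m|\le1/m$, the ergodic theorem gives
$$\sup_s\Big|\widehat v_{\mathcal X}(s)-\frac1m\sum_{i\le\lfloor ms\rfloor}\widehat R_i^2\Big|\le\frac2m\Big(e^2+\sup_{k\ge1}\frac1k\sum_{i\le k}R_i^2\Big)=O_{\mathbb P}(1/m).$$
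Hence $\sqrt m\,(\widehat v_{\mathcal X}(s)-sv_{\mathcal X})=m^{-1/2}\sum_{i\le\lfloor ms\rfloor}Z_i+o_{\mathbb P}(1)$ uniformly in $s$, and Step 1 completes the proof. ∎

### 3.2. Inco-variances

*Proof of Theorem 1.3.* Let $M$ be the space of clouds in $\mathfrak D$ with the metric $d_H$. In case (a), restrict it to clouds with at most $C_0$ points. There is a constant $C$ such that
$$W_r(\mathrm{PD}(P),\mathrm{PD}(Q))\le C\,d_H(P,Q)^\varrho\qquad(P,Q\in M).$$
In case (a) this follows from (3.3), because a diagram has no more points than the filtration has simplices. In case (b) with $r<\infty$, apply Proposition 3.2(ii) to a cube containing $\mathfrak D$, with $p'=r(1-\varrho)$. For $r=\infty$, use part (i) and the boundedness of $\mathfrak D$.

All these Wasserstein distances are thus at most $C'=C(\operatorname{diam}\mathfrak D)^\varrho$. So $h$ is bounded, and
$$|h(P,Q)-h(P',Q)|\le C'\,W_r(\mathrm{PD}(P),\mathrm{PD}(P'))\le C'C\,d_H(P,P')^\varrho .$$
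Assumption 2.1 therefore holds for both samples with $p=1$ and $q=\infty$. Apply Theorem 2.3, and then Lemma 3.1 with $G(s,t)=tB(s)+sB(t)$. ∎

### 3.3. The two ingredients of the FCLT

*Proof of Theorem 2.4.* For $p\ge2$ this is Theorem A.1 of Aue et al. [2], which is also the result quoted in [16].

To cover all $p$, let $\mathcal F_0=\sigma(\varepsilon_j:j\le0)$. Since Bernoulli shifts are ergodic, Dedecker and Rio [7, Theorem 1] give the conclusion for every centred, square integrable Bernoulli shift with
$$\sum_{b\ge1}\big\|Z_0\,\mathbb E[Z_b\mid\mathcal F_0]\big\|_1<\infty .$$
(Their polygonal process differs from ours by at most $n^{-1/2}\max_{i\le n}|Z_i|=o_{\mathbb P}(1)$.) Now $Z_b^{(b)}$ is centred and independent of $\mathcal F_0$. Hence the $b$-th term of the series equals
$$\big\|Z_0\,\mathbb E[Z_b-Z_b^{(b)}\mid\mathcal F_0]\big\|_1\le\|Z_0\|_q\,\|Z_0-Z_0^{(b)}\|_p,$$
which is summable. ∎

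*Proof of Theorem 2.5.* For a real array $a=(a_{ij})_{1\le i,j\le n}$, put
$$T_a(k,l)=\sum_{k\le i<j\le l}a_{ij},\qquad a^*=\max_{1\le k\le l\le n}|T_a(k,l)|,$$
with empty sums equal to zero. The map $a\mapsto a^*$ is subadditive, and $a^*\le\sum_{i<j}|a_{ij}|$.

*Step 1: from rectangles to triangles.* Take $a_{ij}=h_2(X_i,X_j)$. For $k\le l$, separating the terms with $j<i$ from those with $j>i$ gives
$$\sum_{i\le k}\ \sum_{j\le l,\ j\ne i}a_{ij}=T_a(1,k)+T_a(1,l)-T_a(k+1,l).$$
The case $k>l$ is symmetric. Thus $n(n-1)\,|U_n(h_2)|_\infty\le3a^*$.

*Step 2: deleting a band and coupling.* Put
$$c_{ij}=h_2\big(X_i^{(b)},X_j^{(b)}\big)\,\mathbb 1\{j-i\ge b\}.$$
At most $nb$ pairs satisfy $0<j-i<b$, and each has $\mathbb E|a_{ij}|\le K$. If $j-i\ge b$, then (C1) and Hölder continuity give $\mathbb E|a_{ij}-c_{ij}|\le4L\delta_1(b)$. Hence
$$\mathbb E[a^*]\le\mathbb E[c^*]+Knb+2Ln(n-1)\,\delta_1(b).\tag{3.1}$$

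*Step 3: Doob's inequality.* Let $\mathcal G_j=\sigma(X_u^{(b)}:u\le j)$ and $\mathcal H_i=\sigma(X_u^{(b)}:u\ge i)$. Each $c_{ij}$ is measurable with respect to both $\mathcal G_j$ and $\mathcal H_i$, and
$$\mathbb E[c_{ij}\mid\mathcal G_{j-b}]=0=\mathbb E[c_{ij}\mid\mathcal H_{i+b}].\tag{3.2}$$
Only the case $j-i\ge b$ needs checking. Then $X_i^{(b)}$ is $\mathcal G_{j-b}$-measurable, while $X_j^{(b)}$ is independent of $\mathcal G_{j-b}$ by (C2). So the first equality follows from (2.1). The second follows in the same way with the two arguments exchanged.

Split $\{1,\dots,n\}$ into its $b$ residue classes modulo $b$. Fix two classes $I$ and $J$, possibly equal, and put
$$S(k,l)=\sum_{i\in I,\ i\ge k}\ \ \sum_{j\in J,\ j\le l}c_{ij}.$$
Distinct elements of a class are at least $b$ apart, so (3.2) has three consequences.

- For each $k$, the sequence $(S(k,l))_{l\in J}$ is a martingale for $(\mathcal G_l)_{l\in J}$. Hence $(\max_k|S(k,l)|)_{l\in J}$ is a nonnegative submartingale.
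- The sequence $(S(k,n))_{k\in I}$, read in decreasing order of $k$, is a martingale for $(\mathcal H_k)_{k\in I}$.
- The variables $c_{ij}$, $(i,j)\in I\times J$, are orthogonal. To see that $\mathbb E[c_{ij}c_{i'j'}]=0$, condition on $\mathcal G_{j-b}$ if $j'<j$, and on $\mathcal H_{i+b}$ if $i'>i$.

Every nonzero value of $S$ is attained on $I\times J$. Applying Doob's $L^2$-inequality twice, and then orthogonality, we obtain
$$\Big\|\max_{k,l}|S(k,l)|\Big\|_2\le2\,\Big\|\max_k|S(k,n)|\Big\|_2\le4\,\|S(1,n)\|_2\le4K\sqrt{\#I\,\#J}.$$
Now $T_c(k,l)$ is the sum of $S(k,l)$ over all pairs $(I,J)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[c^*]\le4K\Big(\sum_I\sqrt{\#I}\Big)^2\le4Knb .$$
Together with (3.1) and Step 1, this gives
$$n(n-1)\,\mathbb E|U_n(h_2)|_\infty\le15Knb+6Ln(n-1)\,\delta_1(b).\qquad∎$$

### 3.4. Auxiliary results

These results are used only for the tests.

**Lemma 3.1.** *Let $G$ be a continuous centred Gaussian process on $T$. Let $A_m$ and $A_n'$ be independent processes such that, in the Skorokhod space over $T$,*
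$$\sqrt m\,(A_m-wa)\Rightarrow\sqrt{\Gamma_{\mathcal X}}\,G,\qquad\sqrt n\,(A'_n-wa')\Rightarrow\sqrt{\Gamma_{\mathcal Y}}\,G$$
*for constants $a,a'$. If $\widehat D_{m,n}(\cdot)=A_m-A_n'$ and $D=a-a'$, then*
$$\sqrt{m+n}\,\big(\widehat D_{m,n}^2-D^2,\ \widehat V_{m,n}\big)\Rightarrow\Big(\xi G(\mathbf 1),\ |\xi|\,\big\|w\,(G-wG(\mathbf 1))\big\|_{L^2(\nu)}\Big).$$

*Proof.* The two processes are independent and $G$ is centred Gaussian, so
$$G_{m,n}:=\sqrt{m+n}\,\big(\widehat D_{m,n}(\cdot)-wD\big)\Rightarrow\Big(\frac{\Gamma_{\mathcal X}}\tau+\frac{\Gamma_{\mathcal Y}}{1-\tau}\Big)^{1/2}G .$$
Consequently,
$$H_{m,n}:=\sqrt{m+n}\,\big(\widehat D_{m,n}(\cdot)^2-w^2D^2\big)=2Dw\,G_{m,n}+\frac{G_{m,n}^2}{\sqrt{m+n}}\Rightarrow\xi wG .$$
The vector in the statement is the image of $H_{m,n}$ under the map $x\mapsto\big(x(\mathbf 1),\|x-w^2x(\mathbf 1)\|_{L^2(\nu)}\big)$. This map is continuous for $|\cdot|_\infty$, so the continuous mapping theorem applies. ∎

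The topological input consists of two published stability results, which are also used in [16]. Part (i) is due to Cohen-Steiner, Edelsbrunner and Harer [5]. Part (ii) is Corollary 5 of Kusano, Fukumizu and Hiraoka [17], which builds on [6].

**Proposition 3.2.**

- *(i) All finite nonempty $P,Q\subset\mathbb R^d$ satisfy $W_\infty(\mathrm{PD}(P),\mathrm{PD}(Q))\le d_H(P,Q)$.*
- *(ii) Let $F\subset\mathbb R^d$ be compact and triangulable, and let $d<p'\le r<\infty$. There is a constant $C=C(F,p',r)$ such that all finite nonempty $P,Q\subseteq F$ satisfy $W_r(\mathrm{PD}(P),\mathrm{PD}(Q))\le C\,d_H(P,Q)^{1-p'/r}$.*

An optimal matching for $W_\infty$ can be chosen to move at most $\#\mathrm{PD}(P)+\#\mathrm{PD}(Q)$ points. Part (i) therefore implies
$$W_r(\mathrm{PD}(P),\mathrm{PD}(Q))\le\big(\#\mathrm{PD}(P)+\#\mathrm{PD}(Q)\big)^{1/r}\,d_H(P,Q).\tag{3.3}$$
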